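\documentclass[12pt,a4paper,leqno]{amsart}
\usepackage[margin=3cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{Th}{Theorem}[section]
\newtheorem{Prop}[Th]{Proposition}
\newtheorem{Lem}[Th]{Lemma}
\newtheorem{Cor}[Th]{Corollary}
\theoremstyle{definition}
\newtheorem{Rem}[Th]{Remark}
\newtheorem{Ex}[Th]{Example}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\LL}{\mathcal L}
\newcommand{\bx}{\mathbf x}
\newcommand{\mom}{\mathbf m}
\newcommand{\e}{\varepsilon}
\newcommand{\hB}{\textnormal{(h)}_B}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}
\title[Representations in Hilbert spaces]{Representations of second-order
Hamilton--Jacobi--Bellman equations in Hilbert spaces: a trace criterion}
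\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We ask when a convex, degenerate elliptic Hamiltonian on a separable Hilbert
space comes from a stochastic control system with regular coefficients. The
Hamiltonians are autonomous, grow at most linearly in the derivatives uniformly
in the state, and satisfy a tail condition of Lions type. They also satisfy a
Lipschitz form of the structure condition of viscosity theory, with respect to a
seminorm $|x|_B=\langle Bx,x\rangle^{1/2}$.

If $B$ has finite trace, every such Hamiltonian has an epigraphical
representation whose coefficients have modulus of continuity
$Ct\sqrt{\log(e+1/t)}$. Each control then generates exactly one trajectory.
If the trace is infinite, there is such a Hamiltonian for which no control, in any
representation, has a uniformly continuous diffusion coefficient. If $B$ is
compact with eigenvalues of order $n^{-\theta}$, where $0<\theta<1$, the best
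H\"older exponent that can be guaranteed on bounded sets is $\theta$.
\end{abstract}
\maketitle

\section{Introduction}

A discounted control problem for the stochastic evolution equation
\begin{equation}\label{sde}
dx(t)=\big[\mathcal Ax(t)+f(x(t),u(t))\big]\,dt+\sigma(x(t),u(t))\,dw(t),
\qquad u(t)\in U,
\end{equation}
with running cost $l(x,u)$ leads to the Hamilton--Jacobi--Bellman equation
\begin{equation}\label{hjb}
\lambda W-\langle\mathcal Ax,DW\rangle+H(x,-DW,-D^2W)=0,
\end{equation}
in which
\begin{equation}\label{rep}
H(x,p,Q)=\sup_{u\in U}\Big\{\tfrac12\tr\big(\sigma(x,u)\sigma(x,u)^*Q\big)
+\langle p,f(x,u)\rangle-l(x,u)\Big\}.
\end{equation}
The theory of viscosity solutions \cite{CIL,Li,Sw,FGS} places its hypotheses on
$H$, whereas control theory places them on $\sigma,f,l$. To pass from the first
setting to the second one needs a \emph{representation} of $H$, that is, a
quadruple $(U,\sigma,f,l)$ satisfying \eqref{rep}. It should be regular enough for
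a control to determine a trajectory.

For first-order Hamiltonians on $\R^N$ this problem was studied by Ishii
\cite{Is}, Rampazzo \cite{Ra}, Frankowska and Sedrakyan \cite{FS}, and Basco
\cite{Ba}. Misztela \cite{M1,M2} introduced epigraphical representations. Misztela
and Plaskacz \cite{MP} used them to restate the infinite horizon theorem of Basco
and Frankowska \cite{BF} in terms of $H$ alone. The construction in
\cite{M1,M2,MP} applies the Steiner point to pieces of the epigraph of the
conjugate $H^*$, and its constants grow with $N$. The second-order representation
formulas in \cite{Ka,CPP} are also finite-dimensional.

This method does not reach \eqref{hjb}, for two reasons. The Steiner point has no
continuous extension to infinite-dimensional Hilbert spaces \cite{Vi}. Moreover,
$H$ determines a convex set of covariances $\sigma\sigma^*$, while regularity is
required of their square roots, and these do not form a convex set. We know of no
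earlier theorem that produces regular coefficients from a second-order
Hamiltonian in infinite dimensions.

We consider autonomous Hamiltonians on a separable Hilbert space $X$ under a list
of hypotheses denoted by $\hB$. The main one is the structure condition of
\cite{CIL} in Lipschitz form, with distances between states measured by
$|x|_B=\langle Bx,x\rangle^{1/2}$. Here $B$ is a bounded nonnegative operator.
Such weaker norms are standard for equations with an unbounded operator
$\mathcal A$; see \cite{Sw,FGS}. The answer to the representation problem turns out
to depend on the spectrum of $B$.

If $\tr B<\infty$, every Hamiltonian satisfying $\hB$ has an epigraphical
representation with modulus of continuity $Ct\sqrt{\log(e+1/t)}$ in the norm of $X$
(Theorem~\ref{main}). No nondegeneracy is assumed. The power $1/2$ of the logarithm
matters, since it is the largest power allowed by the Osgood condition for
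pathwise uniqueness. If $\tr B=\infty$, there is a Hamiltonian satisfying $\hB$ for
which $\sigma(\cdot,u)$ is never uniformly continuous, whatever the representation
and the control (Theorem~\ref{neg}). This includes the case $B=I$ in infinite
dimensions. For eigenvalues of order $n^{-\theta}$, $0<\theta<1$, we show that the
optimal H\"older exponent on bounded sets is $\theta$.

The positive results come from a selection theorem for Lipschitz set-valued maps
with \emph{nonconvex} values (Theorem~\ref{sel}). In place of a point, we select a
probability measure on each value, so that its mean and the square root of its
covariance are regular. The measure is the law of the limit of a sequence which
follows the values along increasingly accurate Gaussian observations of the
state. Each observation could add a constant to the Lipschitz bound. We displace
the observations slightly so that each adds only a constant to the
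\emph{square} of that bound.

Several ingredients have known sources. The use of the epigraph is taken from
\cite{M1,M2,MP}. Averaging random choices over all scales is familiar from
Lipschitz extension \cite{LN}, and Gaussian smoothing in infinite dimensions from
\cite{Gr}. The changes of variables on shrinking complex strips follow the pattern
of KAM theory; see \cite{Mo}. The lower bounds use Assouad's cube argument
\cite{As}. They are related to the lack of $\ell_1$-uniformly continuous partitions
of unity in infinite dimensions \cite{Za} and to the examples in \cite{No}.

Section~\ref{s2} fixes notation. The representation is constructed in
Section~\ref{s3}. Section~\ref{s4} applies it to the infinite horizon problem with
state constraints. Section~\ref{s5} proves that the trace condition and the
exponent $\theta$ are sharp.

\section{Preliminaries}\label{s2}

Throughout, $X$ and $Z$ are real separable Hilbert spaces, and products of Hilbert
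spaces carry the Hilbert norm. We write $\mathcal S$ for the bounded self-adjoint
operators on $X$, $\LL_1$ for the self-adjoint trace class operators, and $\LL_1^+$
for the nonnegative ones. The dual of $\LL_1$ is $\mathcal S$. The Hilbert--Schmidt
operators from $K$ to $X$ form the space $\LL_2(K,X)$ with norm $\|\cdot\|_2$, and
$\LL_2(X)=\LL_2(X,X)$. The Hausdorff distance is denoted by $d_{\mathcal H}$.

We fix $B\in\mathcal S$ with $B\ge0$. If $B$ is compact,
$\beta_1\ge\beta_2\ge\dots$ are its positive eigenvalues, repeated according to
multiplicity and followed by zeros if there are finitely many. We put
\[
\e_n=8^{-n},\qquad \omega_r(t)=t\sqrt{\log(e+r/t)},\qquad \omega_r(0)=0 .
\]
The function $\omega_r(t)$ is nondecreasing in $r$ and in $t$, and
$\omega_r(t)\ge t$.

We use the inequalities of Araki--Yamagami \cite{AY} and Powers--St{\o}rmer
\cite{PS}. For Hilbert--Schmidt operators $T,T'$ between two Hilbert spaces, and for
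$a,b\in\LL_1^+$,
\begin{align}
\|(TT^*)^{1/2}-(T'T'^*)^{1/2}\|_2&\le\sqrt2\,\|T-T'\|_2,\label{ay}\\
\|a^{1/2}-b^{1/2}\|_2^2&\le\tr|a-b|.\label{ps}
\end{align}
For a probability measure $\mu$ on $Z$ with finite second moment, let
\[
\mom(\mu)=\big(\text{mean of }\mu,\ (\text{covariance of }\mu)^{1/2}\big)
\in Z\times\LL_2(Z).
\]
By \eqref{ay}, if random variables converge in $L^2$, then the values of $\mom$ at
their laws converge.

The complexification of $X$ is $X_\C$, with its Hermitian norm. The form
$\langle\cdot,\cdot\rangle$ is extended \emph{bilinearly}, and $T^\top$ is the
corresponding transpose. We put $S(r)=\{x\in X_\C:|\im x|<r\}$. A map is
\emph{entire} if it is complex Fr\'echet differentiable everywhere, and \emph{real}
if it sends real vectors to real vectors. If $F$ is entire and $|F|\le c$ on the
open ball of radius $r$ about $x$, then Cauchy's estimates give
\begin{equation}\label{cauchy}
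\|DF(x)\|\le c/r,\qquad \|D^2F(x)\|\le 4c/r^2 .
\end{equation}

\section{Representation of convex Hamiltonians}\label{s3}

Let $H:X\times X\times\mathcal S\to\R$. For $a\in\LL_1^+$ and $v\in X$ define
\[
H^*(x,v,a)=\sup_{p,Q}\big\{\tfrac12\tr(aQ)+\langle p,v\rangle-H(x,p,Q)\big\},
\]
and put
\begin{align*}
E(x)&=\{(a,v,r)\in\LL_1^+\times X\times\R:\ H^*(x,v,a)\le r\},\\
\Sigma_H(x)&=\{(a^{1/2},v,r):\ (a,v,r)\in E(x)\}\subset\LL_2(X)\times X\times\R .
\end{align*}
In a representation $(U,\sigma,f,l)$ of $H$, the set $U$ is arbitrary and $\sigma$
takes values in $\LL_2(K,X)$ for some Hilbert space $K$. We call the representation
\emph{epigraphical} if $K=X$ and $(\sigma,f,l)(x,U)=\Sigma_H(x)$ for every $x$.

We say that $H$ satisfies $\hB$ if the following hold for some $M\ge1$ and $k>0$.
\begin{enumerate}
\item[\textbf{(H1)}] $H(x,p,Q)$ is convex in $(p,Q)$ and nondecreasing in $Q$.
\item[\textbf{(H2)}] $|H(x,p,Q)|\le M(1+|p|+\|Q\|)$ for all $x,p,Q$.
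\item[\textbf{(H3)}] There are finite rank orthogonal projections $P_n\uparrow I$
such that $H(x,0,t(I-P_n))\to H(x,0,0)$ for all $x\in X$ and $t>0$.
\item[\textbf{(H4)}] Let $\alpha>0$ and $Q,Q'\in\mathcal S$ satisfy
\begin{equation}\label{matrix}
\langle Q\xi,\xi\rangle-\langle Q'\eta,\eta\rangle\le\alpha|\xi-\eta|^2
\quad\text{for all }\xi,\eta\in X .
\end{equation}
Then, for all $x,y,p\in X$,
\[
H(x,p,Q)-H(y,p,Q')\le k(1+|p|)\,|x-y|_B+\tfrac{\alpha}{2}k^2|x-y|_B^2 .
\]
\end{enumerate}

Condition (H3) is a version of the tail condition of Lions \cite{Li}, and is void in
finite dimensions. A Hamiltonian of the form \eqref{rep} satisfies (H4) when
$\sigma,f,l$ are $k$-Lipschitz with respect to $|\cdot|_B$. To see this, apply
\eqref{matrix} to $\xi=\sigma(x,u)e$ and $\eta=\sigma(y,u)e$, and sum over the
vectors $e$ of an orthonormal basis. Note that (H4) uses $|\cdot|_B$ for the lower
order terms as well as for the second-order term.

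\begin{Th}\label{main}
Assume $\hB$ and one of the following conditions:
\begin{enumerate}
\item[(a)] $\tr B<\infty$;
\item[(b)] $B$ is compact and $\beta_n\le c\,n^{-\theta}$ for all $n$, where
$c>0$ and $0<\theta<1$.
\end{enumerate}
Then $H$ has an epigraphical representation $(U,\sigma,f,l)$ in which $U$ is a
Polish space and $\sigma,f,l$ are continuous on $X\times U$. Moreover:
\begin{enumerate}
\item[\textbf{(A1)}] $\|\sigma\|_2^2\le2M$, $|f|\le M$ and $l\ge-M$.
\item[\textbf{(A2)}] In case \textnormal{(a)}, for all $x,y\in X$ and $u\in U$,
\[
|(\sigma,f,l)(x,u)-(\sigma,f,l)(y,u)|\le C\,\omega_M\big(k\sqrt{\tr B}\,|x-y|\big),
\]
where $C$ is an absolute constant.
\item[\textbf{(A3)}] In case \textnormal{(b)}, the maps $(\sigma,f,l)(\cdot,u)$ are
$\theta$-H\"older on every bounded set, uniformly in $u$.
\end{enumerate}
\end{Th}

The proof needs three lemmas and a selection theorem. The first lemma translates
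$\hB$ into properties of $\Sigma_H$.

\begin{Lem}\label{dual}
Assume $\hB$. Then $\Sigma_H$ has nonempty closed values, and:
\begin{enumerate}
\item[(i)] $H(x,p,Q)=\max\{\frac12\tr(aQ)+\langle p,v\rangle-r:(a,v,r)\in E(x)\}$;
\item[(ii)] $\tr a\le2M$, $|v|\le M$ and $r\ge-M$ for $(a,v,r)\in E(x)$;
\item[(iii)] $d_{\mathcal H}(\Sigma_H(x),\Sigma_H(y))\le\min\{7M,\,2k|x-y|_B\}$.
\end{enumerate}
\end{Lem}

\begin{proof}
The set $E(x)$ is closed and convex. Squaring is continuous from the self-adjoint
Hilbert--Schmidt operators to $\LL_1$, so $\Sigma_H(x)$ is closed.

By (H1) and (H2), the function $H(x,\cdot,\cdot)$ is convex and continuous. At each
point it therefore has a continuous affine minorant
$\ell(Q)+\langle p,v\rangle-r$ which touches it there. For $Q\ge0$ and $t>0$ we have
$-t\ell(Q)-r\le H(x,0,0)$, so $\ell$ is a positive functional. By (H3),
\[
t\limsup_n\ell(I-P_n)\le r+H(x,0,0)\quad\text{for all }t>0,
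\]
and hence $\ell(I-P_n)\to0$. Define $a\ge0$ by
$\langle a\xi,\xi\rangle=2\ell(\xi\otimes\xi)$. Then $\tr a\le2\ell(I)$, and
$\ell(Q)=\frac12\tr(aQ)$ for $Q$ of finite rank. If $\|Q\|\le1$ and $s>0$, then
\[
\pm(Q-P_nQP_n)\le sI+s^{-1}(I-P_n).
\]
Thus $\ell(Q)=\lim_n\ell(P_nQP_n)=\frac12\tr(aQ)$ for all $Q$. This proves (i).

Assertion (ii) follows from (H2). Applying (i) at $(p,Q)=(0,0)$, we see that $E(y)$
contains points with any prescribed last coordinate $r\ge M$. Together with (ii),
this bounds the distance in (iii) by $2\sqrt{2M}+2M+2M\le7M$.

For the other bound, fix $(a,v,r)\in E(x)$ and put $\delta=k|x-y|_B$. In
$\LL_1\times X\times\R^2$ consider the set $\mathcal E=E(y)\times(-\infty,\delta^2]$
and the set $\mathcal C$ of all points $(TT^*+b,\,v',\,r+\delta,\,\tau)$ with
\[
T\in\LL_2(X),\quad b\in\LL_1^+,\quad |v'-v|\le\delta,\quad
\tau\ge\|T-a^{1/2}\|_2^2+\tr b .
\]
The set $\mathcal C$ is convex. Indeed, a combination of two of its points with
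weights $s$ and $1-s$ is obtained from
\[
T=sT_1+(1-s)T_2,\qquad b=sb_1+(1-s)b_2+s(1-s)(T_1-T_2)(T_1-T_2)^* .
\]

Suppose that $\mathcal C$ and $\mathcal E$ are at positive distance. Then
$\sup_{\mathcal E}\Lambda<\inf_{\mathcal C}\Lambda$ for some functional
\[
\Lambda(a',v',r',\tau)=\tfrac12\tr(a'Q')+\langle p,v'\rangle-qr'+\tfrac\alpha2\tau .
\]
Finiteness of the supremum gives $q\ge0$ and $\alpha\ge0$. Finiteness of the
infimum, tested with $b$ of rank one, gives $Q'+\alpha I\ge0$. On $\mathcal E$ we
have $r'\ge-M$ and $\tau\le\delta^2$, and on $\mathcal C$ we have $r'=r+\delta$ and
$\tau\ge0$. So the strict inequality survives a small increase of $q$ and $\alpha$.
After division by $q$, we may assume that $q=1$, $\alpha>0$, and $Q'+\alpha I$ is
invertible.

Put $Q=\alpha I-\alpha^2(Q'+\alpha I)^{-1}$. Then
\[
\langle Q\xi,\xi\rangle=\min_\eta\big\{\langle Q'\eta,\eta\rangle+\alpha|\xi-\eta|^2\big\},
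\]
with the minimum attained at $\eta=\alpha(Q'+\alpha I)^{-1}\xi$. In particular
\eqref{matrix} holds. Take $T=\alpha(Q'+\alpha I)^{-1}a^{1/2}$ and $b=0$, and
minimize $\Lambda$ over $v'$ and $\tau$. Using (i), we obtain
\begin{align*}
H(y,p,Q')+\tfrac\alpha2\delta^2
&<\tfrac12\tr(aQ)+\langle p,v\rangle-r-\delta(1+|p|)\\
&\le H(x,p,Q)-\delta(1+|p|).
\end{align*}
This contradicts (H4), so the two sets are at distance zero.

By \eqref{ay}, applied to the operators $(T,b^{1/2})$ and $(a^{1/2},0)$, the points of
$\mathcal C$ satisfy $\|(TT^*+b)^{1/2}-a^{1/2}\|_2^2\le2\tau$. With \eqref{ps}, it
follows that
\[
\dist\big((a^{1/2},v,r),\Sigma_H(y)\big)^2\le2\delta^2+\delta^2+\delta^2 .
\]
Exchanging $x$ and $y$ completes the proof of (iii).
\end{proof}

We next introduce the Gaussian observations. Fix an orthonormal basis of $X$, indexed
by a finite or countable set $\mathcal I$, and regard $X$ as a subspace of
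$\R^{\mathcal I}$. Let $y_0,y_1,\dots$ be the coordinate maps on the space of
sequences in $\R^{\mathcal I}$. Let $\mathcal F_n$ be the $\sigma$-field generated
by $y_0,\dots,y_n$, and let $\mathcal F_{-1}$ be trivial. For a sequence
$\bx=(x_j)_{j\ge0}$ in $X$, let $\PP_\bx$ be the law under which
\[
y_j=x_j+\e_jg_j,
\]
where all coordinates of all the $g_j$ are independent standard Gaussian variables.
We write $\PP$ and $\E$ when $\bx=0$. By the Cameron--Martin formula,
$\PP_\bx=\rho_0\cdots\rho_n\,\PP$ on $\mathcal F_n$, where
\[
\rho_j=\exp\Big(\e_j^{-2}\big(\langle x_j,y_j\rangle-\tfrac12\langle x_j,x_j\rangle\big)\Big).
\]
Here $\langle x_j,y_j\rangle$ is a series convergent in $L^2(\PP)$. The formula for
$\rho_j$ makes sense for $x_j\in X_\C$, and we define $\rho_j^{1/2}$ by halving the
exponent. We always have $\E\rho_j=1$.

Let $\mathbf Z=Z\oplus\bigoplus_{j\ge0}L^2(\PP;Z)$. Let $\eta$ be a $Z$-valued,
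$\mathcal F_n$-measurable variable with finite moments of all orders under $\PP$. For
$\bx\in X_\C^{n+1}$ put
\begin{gather*}
m_j=\E[\,\eta\,\rho_{j+1}\cdots\rho_n\mid\mathcal F_j\,],\qquad -1\le j\le n,\\
J_\bx\eta=\Big(m_{-1},\ \big(\rho_0^{1/2}\cdots\rho_j^{1/2}(m_j-m_{j-1})\big)_{j=0}^n,
\ 0,0,\dots\Big)\in\mathbf Z_\C .
\end{gather*}
This is linear in $\eta$, and does not change if $\eta$ is regarded as
$\mathcal F_{n+1}$-measurable. Define $\Psi:\mathbf Z\to Z\times\LL_2(Z)$ by
\[
\Psi\big(m,(\varphi_j)\big)
=\Big(m,\ \big(\textstyle\sum_j\E[\varphi_j\otimes\varphi_j]\big)^{1/2}\Big).
\]
The map $\Psi$ is $\sqrt2$-Lipschitz. This is \eqref{ay} for the operators
$(\chi_j)\mapsto\sum_j\E[\chi_j\varphi_j]$ from $\bigoplus_jL^2(\PP)$ to $Z$.

\begin{Lem}\label{gauss}
The map $\bx\mapsto J_\bx\eta$ is real and entire. For real $\bx$, the point
$\Psi(J_\bx\eta)$ is the value of $\mom$ at the law of $\eta$ under $\PP_\bx$. For
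all $\bx\in X_\C^{n+1}$,
\begin{equation}\label{jbound}
|J_\bx\eta|^2\le2e^{2\Theta}\,\E_{\re\bx}|\eta|^2,\qquad
\text{where }\ \Theta=\sum_{j=0}^n\e_j^{-2}|\im x_j|^2 .
\end{equation}
\end{Lem}

\begin{proof}
The maps $x_j\mapsto\rho_j$ and $x_j\mapsto\rho_j^{1/2}$ are entire with values in
$L^q(\PP)$ for every $q<\infty$. The first assertion follows by H\"older's
inequality. For real $\bx$ we have $m_j=\E_\bx[\eta\mid\mathcal F_j]$. The second
assertion then follows from the orthogonality of martingale differences.

Write $x_j=\re x_j+i\e_jq_j$ and work under $\PP_{\re\bx}$. Then
$\rho_j(x_j)=\rho_j(\re x_j)\chi_j$, where the variables
$\chi_j=\exp(i\langle q_j,g_j\rangle+|q_j|^2/2)$ are independent. They satisfy
\[
|\chi_j|^2=e^{|q_j|^2}\ge1,\qquad \E_{\re\bx}|\chi_j-1|^2=e^{|q_j|^2}-1 .
\]
The sequence $N_j=\chi_0\cdots\chi_jm_j$, with $N_{-1}=m_{-1}$, is a martingale, and
\[
\chi_0\cdots\chi_j(m_j-m_{j-1})=(N_j-N_{j-1})-(\chi_j-1)N_{j-1}.
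\]
Since $\chi_j$ is independent of $N_{j-1}$, we obtain
\[
|J_\bx\eta|^2\le2\Big(1+\sum_{j=0}^n\big(e^{|q_j|^2}-1\big)\Big)\E_{\re\bx}|N_n|^2
\le2e^{\Theta}\cdot e^{\Theta}\,\E_{\re\bx}|\eta|^2.\qedhere
\]
\end{proof}

The next lemma displaces the observations. With all $\phi_j$ equal to the identity,
Cauchy's estimates would give only the modulus $t\log(e+1/t)$.

\begin{Lem}\label{shift}
Let $\Delta_n$ be the set of $\bx\in X_\C^{n+1}$ such that
\[
|\im x_j|\le2^{n-j}\e_n\quad(0\le j\le n),\qquad
|x_n-x_{n-1}|\le\e_{n-1}\quad(\text{if }n\ge1).
\]
Let $h_n:X_\C^{n+1}\to\mathbf Z_\C$, $n\ge0$, be real entire maps with
$|h_n|\le\e_n$ on $\Delta_n$. Then there are maps $\phi_j:X\to X$ with
\[
|\phi_j(x)-x|\le\e_j,\qquad |\phi_{j+1}(x)-\phi_j(x)|\le\e_j,
\]
such that $F(x)=\sum_{n\ge0}h_n(\phi_0(x),\dots,\phi_n(x))$ satisfies
\[
|F(x)|\le2,\qquad |F(x)-F(y)|\le C\omega_1(|x-y|)\qquad(x,y\in X),
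\]
with an absolute constant $C$.
\end{Lem}

\begin{proof}
We construct real entire maps $\psi_n:X_\C\to X_\C$. For $j\le n$ write
\[
\phi^n_j=\psi_j\circ\dots\circ\psi_n,\qquad
F_n=\sum_{j=0}^nh_j(\phi^n_0,\dots,\phi^n_j),\qquad F_{-1}=0 .
\]
We require the following properties:
\begin{align}
&|\psi_n-\mathrm{id}|\le\e_n/4\ \text{ on }S(\e_n),\qquad
\|D\psi_n\|\le2\ \text{ on }S(\e_n/2),\label{i1}\\
&|F_n-F_{n-1}|\le5\e_n\ \text{ on }S(\e_n/2),\label{i2}\\
&\|DF_n\|\le L_n:=(10^4+250n)^{1/2}\ \text{ on }X.\label{i3}
\end{align}
They hold for $n=0$ with $\psi_0=\mathrm{id}$. Assume that they hold up to $n$, and
put $\e=\e_{n+1}$ and $L=L_n\ge100$.

\emph{Definition of $\psi_{n+1}$.} Since $\psi_j$ is real, \eqref{i1} gives
$|\im\psi_j(x)|\le2|\im x|$ on $S(\e_j/2)$. Hence
$|\im\phi^n_j(x)|\le2^{n+1-j}|\im x|$ on $S(\e_n/2)$. It follows that the map
\[
G=h_{n+1}(\phi^n_0,\dots,\phi^n_n,\mathrm{id})
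\]
satisfies $|G|\le\e$ on $S(\e)$. So $\|DG\|\le2$ on $S(\e/2)$ and $\|DG\|\le1$ on
$X$. Apply \eqref{cauchy} to $F_j-F_{j-1}$ on balls of radius $\e_j/4$. On
$S(2\e)=S(\e_n/4)$ this gives
\begin{equation}\label{second}
\|D^2F_n\|\le\sum_{j=0}^n\frac{320}{\e_j}\le\frac{50}{\e},
\qquad\text{and so}\qquad \|DF_n\|\le L+100\le2L .
\end{equation}
Define
\[
\zeta=-L^{-2}(DF_n)^\top G,\qquad \psi_{n+1}=\mathrm{id}+\zeta .
\]
Then $|\zeta|\le2\e/L$ on $S(\e)$ and $\|D\zeta\|\le4/L$ on $S(\e/2)$. This gives
\eqref{i1} for $n+1$. We have $F_{n+1}=(F_n+G)\circ\psi_{n+1}$. Hence
$|F_{n+1}-F_n|\le2L|\zeta|+\e\le5\e$ on $S(\e/2)$, which is \eqref{i2} for $n+1$.

\emph{The Lipschitz bound.} Put $N=I-L^{-2}DF_n(DF_n)^\top$. Then
$NG=G+DF_n\,\zeta$, so $F_{n+1}=F_n+NG+\varrho$ with
\[
\varrho=(F_n\circ\psi_{n+1}-F_n-DF_n\,\zeta)+(G\circ\psi_{n+1}-G).
\]
On $S(\e/4)$ we have $|\varrho|\le25|\zeta|^2/\e+2|\zeta|\le5\e/L$. Thus
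$\|D\varrho\|\le20/L$ on $X$. By \eqref{i3} and \eqref{second}, also
$\|DN\|\,|G|\le100/L$ on $X$. At a real point, with $T=DF_n$, we therefore have
\begin{equation}\label{lin}
\|DF_{n+1}-(T+N\,DG)\|\le120/L .
\end{equation}
At such a point, $N$ and $N'=I-L^{-2}T^*T$ lie between $0$ and $I$, and $NT=TN'$.
For a unit vector $v\in X$ this gives
\[
|NTv|^2\le L^2|N'v|^2\le L^2\langle N'v,v\rangle=L^2-|Tv|^2 .
\]
Consequently
\[
|Tv+N\,DG\,v|^2\le|Tv|^2+2|NTv|+1\le|Tv|^2+|NTv|^2+2\le L^2+2 .
\]
With \eqref{lin}, we get $\|DF_{n+1}\|^2\le(L+121/L)^2\le L^2+250$. This is
\eqref{i3} for $n+1$.

\emph{Passage to the limit.} On $X$, \eqref{i1} gives
\[
|\phi^n_j-\mathrm{id}|\le\e_j/2,\qquad |\phi^n_{j+1}-\phi^n_j|\le\e_j/4,\qquad
|\phi^{n+1}_j-\phi^n_j|\le2^{n+1-j}\e_{n+1}.
\]
So $\phi^n_j$ converges to a map $\phi_j$ with the required properties. The $j$-th
term of $F_n$ is bounded by $\e_j$ on $X$. Hence $F_n\to F$ and $|F|\le2$. By
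\eqref{i2} we have $|F-F_n|\le\e_n$, and therefore
\[
|F(x)-F(y)|\le L_n|x-y|+2\e_n .
\]
For $x\ne y$, take the least $n\ge0$ with $\e_n\le|x-y|$.
\end{proof}

\begin{Th}\label{sel}
Let $\Sigma:X\rightsquigarrow Z$ have nonempty closed values and satisfy
\begin{equation}\label{lip}
d_{\mathcal H}(\Sigma(x),\Sigma(y))\le|x-y|_B\qquad(x,y\in X).
\end{equation}
Let $z_*\in\Sigma(x_*)$ and $R>0$ be such that $\dist(z_*,\Sigma(x))\le R$ for all
$x$. Assume \textnormal{(a)} or \textnormal{(b)} of Theorem~\ref{main}. Then there
are probability measures $\mu_x$ on $\Sigma(x)$, with finite second moments, such
that $\mu_{x_*}$ is the Dirac measure at $z_*$ and the following holds.

In case \textnormal{(a)}, with an absolute constant $C$,
\[
|\mom(\mu_x)-\mom(\mu_y)|\le C\omega_R\big(\sqrt{\tr B}\,|x-y|\big)\qquad(x,y\in X).
\]
In case \textnormal{(b)}, for each $\varrho>0$ and with $C=C(c,\theta,R,\varrho)$,
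\[
|\mom(\mu_x)-\mom(\mu_y)|\le C|x-y|^\theta\qquad(|x|,|y|\le\varrho).
\]
\end{Th}

\begin{proof}
We may assume that $z_*=0$ and $B\ne0$. In case (a), put
$\Omega(t)=\omega_R(t\sqrt{\tr B})$. In case (b), put $\Omega(t)=t^\theta$, and
understand all estimates to be for $|x|,|y|\le\varrho$; the construction itself does
not depend on $\varrho$. The letter $C$ denotes constants of the kind allowed in the
statement. In both cases $|x-y|_B\le C\Omega(|x-y|)$.

We first prove the following claim, which does not prescribe any $\mu_x$.

\smallskip
\noindent\emph{Claim.} Let $\Sigma$ have nonempty closed values and satisfy
\eqref{lip}. Suppose that $\dist(0,\Sigma(x))\le r$ for all $x$, where $0<r\le R$.
Then there are probability measures $\mu_x$ on $\Sigma(x)$ with
\begin{equation}\label{claim}
|\mom(\mu_x)|\le Cr,\qquad |\mom(\mu_x)-\mom(\mu_y)|\le C\Omega(|x-y|).
\end{equation}

\smallskip
For the Gaussian observations we use a basis of eigenvectors of $B$. The formula for
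$|\cdot|_B$ in this basis extends it to $\R^{\mathcal I}$, with values in $[0,\infty]$.

\emph{Step 1: the claim in case \textnormal{(a)}.} Replace $\Sigma$ by
$r^{-1}\Sigma(r\,\cdot/\sqrt{\tr B})$ and $B$ by $B/\tr B$. Since
$r\omega_1(t/r)=\omega_r(t)\le\omega_R(t)$, it suffices to treat $r=R=\tr B=1$. Then
$|x|_B\le|x|$ and $\E|g_j|_B^2=1$.

The finitely supported rational sequences are dense in $\{y:|y|_B<\infty\}$. Choose a
Borel function $p_n$ of $y_n$, with countably many values in $X$, such that
$|p_n-y_n|_B\le\e_n$ whenever $|y_n|_B<\infty$. Then
\begin{equation}\label{obs}
\big(\E_\bx|p_n-x_n|_B^2\big)^{1/2}\le2\e_n .
\end{equation}
Put $\xi_{-1}=0$ and choose $\xi_0\in\Sigma(p_0)$ with $|\xi_0|\le2$. By \eqref{lip},
we can choose successively
\begin{equation}\label{follow}
\xi_n\in\Sigma(p_n)\quad\text{with}\quad|\xi_n-\xi_{n-1}|\le|p_n-p_{n-1}|_B+\e_n .
\end{equation}
Each $\xi_n$ is taken to be a function of $(p_0,\dots,p_n)$. It is then
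$\mathcal F_n$-measurable, and it has finite moments of all orders.

If $\bx\in\Delta_n$, then $\Theta\le2$ in \eqref{jbound}. Also, by \eqref{obs} and
\eqref{follow},
\begin{equation}\label{incr}
\big(\E_{\re\bx}|\xi_n-\xi_{n-1}|^2\big)^{1/2}\le27\e_n .
\end{equation}
By Lemma~\ref{gauss}, the maps $h_n(\bx)=J_\bx(\xi_n-\xi_{n-1})/300$ satisfy the
assumptions of Lemma~\ref{shift}. Let $\phi_j$ and $F$ be given by that lemma.

Fix $x\in X$ and take $\bx=(\phi_j(x))_{j\ge0}$. By \eqref{incr}, the sequence
$\xi_n$ converges in $L^2(\PP_\bx)$. Let $\mu_x$ be the law of its limit. We have
\[
\dist(\xi_n,\Sigma(x))\le|p_n-x|_B\le|p_n-x_n|_B+\e_n ,
\]
so \eqref{obs} shows that $\mu_x$ is carried by $\Sigma(x)$. By linearity,
$J_\bx\xi_n\to300F(x)$. Lemma~\ref{gauss} now gives $\mom(\mu_x)=\Psi(300F(x))$, and
\eqref{claim} follows.

\emph{Step 2: the claim in case \textnormal{(b)}.} Let $\Pi_n$ be the coordinate
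projection onto the eigenvectors corresponding to the positive $\beta_i$ with
$i\le64^n$. Then
\[
|x-\Pi_nx|_B^2\le c\,\e_n^{2\theta}|x|^2,\qquad
\E|\e_n\Pi_ng_n|_B^2\le c\,\e_n^{2\theta}/(1-\theta).
\]
Choose a countably valued Borel function $p_n$ of $y_n$ with
$|p_n-\Pi_ny_n|_B\le\e_n$. For $\bx=(x,x,\dots)$ with $|x|\le\varrho+1$, we get
$(\E_\bx|p_n-x|_B^2)^{1/2}\le C\e_n^\theta$.

Let $n_0\ge0$ be the least integer with $\e_{n_0}^\theta\le r$. Then
$r\le\max\{8,R\}\e_{n_0}^\theta$. Put $\xi_n=0$ for $n<n_0$, choose
$\xi_{n_0}\in\Sigma(p_{n_0})$ with $|\xi_{n_0}|\le2r$, and continue by \eqref{follow}.
As in Step~1, the limit of $\xi_n$ under $\PP_{(x,x,\dots)}$ has a law $\mu_x$ carried
by $\Sigma(x)$, and
\[
\mom(\mu_x)=\Psi\Big(\sum_{n\ge n_0}G_n(x)\Big),\qquad
G_n(x)=J_{(x,\dots,x)}(\xi_n-\xi_{n-1}).
\]
By \eqref{jbound}, $|G_n(x)|\le C\e_n^\theta$ when $|\re x|\le\varrho+1$ and
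$|\im x|\le\e_n$. By \eqref{cauchy}, for real $x,y$ of norm at most $\varrho$,
\[
|G_n(x)-G_n(y)|\le C\min\{\e_n^\theta,\ \e_n^{\theta-1}|x-y|\}.
\]
Summation over $n\ge n_0$ gives \eqref{claim}.

\emph{Step 3: the prescribed value.} Put $s(x)=|x-x_*|_B$ and $R_n=2^{-n}R$. Let
$\Sigma_0=\Sigma$. For $n\ge1$ let $\Sigma_n=\Sigma\circ\kappa_n$, where
\[
\kappa_n(x)=x_*+\frac{x-x_*}{\max\{1,\,s(x)/R_{n-1}\}} .
\]
The radial retraction $\kappa_n$ is nonexpansive for the Hilbertian seminorm
$|\cdot|_B$. So $\Sigma_n$ satisfies \eqref{lip}, agrees with $\Sigma$ on
$\{s\le R_{n-1}\}$, and has $\dist(0,\Sigma_n(x))\le R_{n-1}$ for all $x$. The claim
provides measures $\mu^n_x$ on $\Sigma_n(x)$, for all $n\ge0$, such that
$(m_n,T_n)(x):=\mom(\mu^n_x)$ is bounded by $CR_n$ and has modulus $C\Omega$.

Set $\mu_x=\mu^0_x$ on the outer shell $\{s\ge R\}$. On the shell
$\{R_{n+1}\le s\le R_n\}$ set
\[
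\mu_x=\sin^2\!\vartheta\;\mu^n_x+\cos^2\!\vartheta\;\mu^{n+1}_x,\qquad
\vartheta=\frac\pi2\Big(\frac{s(x)}{R_{n+1}}-1\Big).
\]
These definitions agree on common boundaries. If $s(x)=0$, then
$\Sigma(x)=\Sigma(x_*)$, and we take the Dirac measure at $0$. Thus every $\mu_x$ is
carried by $\Sigma(x)$.

On the $n$-th shell, $\mu_x$ has mean $\sin^2\!\vartheta\,m_n+\cos^2\!\vartheta\,m_{n+1}$
and covariance $TT^*$, where
\[
T=\big(\sin\vartheta\,T_n,\ \cos\vartheta\,T_{n+1},\
\sin\vartheta\cos\vartheta\,(m_n-m_{n+1})\big)\in\LL_2(Z\times Z\times\R,Z).
\]
There $|\vartheta(x)-\vartheta(y)|\le\pi|x-y|_B/R_n$. By \eqref{ay}, we conclude that
\begin{equation}\label{shell}
|\mom(\mu_x)-\mom(\mu_y)|\le C\Omega(|x-y|)
\end{equation}
whenever $x$ and $y$ lie in one shell. Also $|\mom(\mu_x)|\le Cs(x)$ for every $x$.

Finally, let $s(y)\le s(x)$. If $|x-y|_B\ge s(x)/2$, the last bound gives
\eqref{shell}. Otherwise $s(y)>s(x)/2$, so $x$ and $y$ lie in one shell or in adjacent
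shells. In the latter case, the segment from $x$ to $y$ contains a point belonging to
both shells, and we apply \eqref{shell} twice.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
Let $Z=\LL_2(X)\times X\times\R$, and fix $x_*\in X$ and $z_*\in\Sigma_H(x_*)$. By
Lemma~\ref{dual}, Theorem~\ref{sel} applies to $\Sigma_H$, with $4k^2B$ in place of
$B$ and with $R=7M$. Define
\[
(a(x),v(x),r(x))=\int_Z(\xi\xi^*,v,r)\,\mu_x(d\xi,dv,dr).
\]
Integrating the linear inequalities that define $E(x)$, we see that this point
belongs to $E(x)$. So $u(x)=(a(x)^{1/2},v(x),r(x))$ is a selection of $\Sigma_H$ with
$u(x_*)=z_*$.

Write $\mom(\mu_x)=(m(x),T(x))$. Let $\Pi:Z\to\LL_2(X)$ be the first projection, and
let $(z_i)_{i\ge1}$ be an orthonormal basis of $Z$. Then
\[
a(x)=\sum_{i\ge0}\xi_i(x)\xi_i(x)^*,\qquad
\xi_0(x)=\Pi m(x),\quad \xi_i(x)=\Pi T(x)z_i\ \ (i\ge1).
\]
Apply \eqref{ay} to the row operator $(\xi_0,\xi_1,\dots)$. Since $v(x)$ and $r(x)$ are
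the remaining components of $m(x)$, we get
\[
|u(x)-u(y)|\le\sqrt2\,|\mom(\mu_x)-\mom(\mu_y)| .
\]
Hence $u$ satisfies the estimate in (A2) or (A3), with constants independent of
$(x_*,z_*)$.

Let $U$ be the set of all selections of $\Sigma_H$ that satisfy the estimate with these
constants, with the topology of pointwise convergence. The family $U$ is
equicontinuous and $\Sigma_H$ has closed graph. Restriction to a countable dense
subset of $X$ therefore identifies $U$ with a closed subset of a countable power of
$Z$. Thus $U$ is Polish, and $(\sigma,f,l)(x,u):=u(x)$ is continuous. We have shown that
$(\sigma,f,l)(x,U)=\Sigma_H(x)$. Formula \eqref{rep} and (A1) now follow from
Lemma~\ref{dual}.
\end{proof}

\section{The Hamilton--Jacobi--Bellman equation and its control problem}\label{s4}

In this section $H$ satisfies $\hB$ with $\tr B<\infty$, and $(U,\sigma,f,l)$ is the
representation from case (a) of Theorem~\ref{main}. Let $\mathcal A$ generate a
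strongly continuous semigroup on $X$. Let $w$ be a cylindrical Wiener process in $X$ on
a fixed filtered probability space; see \cite{DZ}. A \emph{control} is a predictable
$U$-valued process. A \emph{mild solution} of \eqref{sde} starting at $x_0$ is a
predictable process such that, almost surely for each $t\ge0$,
\begin{equation}\label{mild}
\begin{split}
x(t)=e^{t\mathcal A}x_0&+\int_0^te^{(t-s)\mathcal A}f(x(s),u(s))\,ds\\
&+\int_0^te^{(t-s)\mathcal A}\sigma(x(s),u(s))\,dw(s).
\end{split}
\end{equation}

\begin{Prop}\label{wp}
For every $x_0\in X$ and every control, equation \eqref{sde} has a mild solution, which
is unique up to modification.
\end{Prop}

\begin{proof}
We use the successive approximations of Yamada \cite{Ya}. The function
$\varrho(s)=s\log(e+1/s)$ is increasing and concave, and
$\int_0^1ds/\varrho(s)=\infty$. Denote the right-hand side of \eqref{mild} by
$\mathcal Kx(t)$. By (A1), this process is adapted and mean-square continuous, so it has
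a predictable version. Its second moments on $[0,T]$ are bounded independently of
$x(\cdot)$. By (A2), the It\^o isometry and Jensen's inequality,
\begin{equation}\label{osg}
\E|\mathcal Kx(t)-\mathcal Kx'(t)|^2\le C_T\int_0^t\varrho\big(\E|x(s)-x'(s)|^2\big)\,ds
\qquad(t\le T).
\end{equation}
Let $x^0\equiv x_0$ and $x^{n+1}=\mathcal Kx^n$. By \eqref{osg} and Fatou's lemma, the
bounded function
\[
\varphi(t)=\limsup_{m,n\to\infty}\ \sup_{s\le t}\E|x^m(s)-x^n(s)|^2
\]
satisfies $\varphi(t)\le C_T\int_0^t\varrho(\varphi(s))\,ds$. Osgood's lemma gives
$\varphi=0$. So $x^n$ converges, and its limit is a solution by \eqref{osg}. Uniqueness
follows from \eqref{osg} and Osgood's lemma in the same way.
\end{proof}

Let $A\subset X$ be closed and let $\lambda>0$. A process is \emph{admissible} if
$x(t)\in A$ almost surely for every $t$. The value function of the control problem is
\[
\mathcal V(x_0)=\inf\ \E\int_0^\infty e^{-\lambda t}\,l(x(t),u(t))\,dt ,
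\]
where the infimum is over the controls whose mild solution is admissible. The
variational problem attached to \eqref{hjb} involves no representation. Its value is
\[
V(x_0)=\inf\ \E\int_0^\infty e^{-\lambda t}H^*(x(t),v(t),a(t))\,dt ,
\]
where the infimum is over the bounded predictable processes $(v,a)$ in
$X\times\LL_1^+$ for which
\[
x(t)=e^{t\mathcal A}x_0+\int_0^te^{(t-s)\mathcal A}v(s)\,ds
+\int_0^te^{(t-s)\mathcal A}a(s)^{1/2}\,dw(s)
\]
is admissible. We put $\inf\emptyset=+\infty$. The function $H^*$ is lower
semicontinuous and bounded below by $-M$, so both costs are well defined. The next
theorem is the stochastic counterpart of the equality of value functions in
\cite[Section~4]{MP}.

\begin{Th}\label{value}
We have $V=\mathcal V$ on $A$. At a point where this value is finite, the two problems
have the same optimal trajectories, if any exist.
\end{Th}

\begin{proof}
Given a control, take $v=f(x,u)$ and $a=\sigma(x,u)^2$ along its trajectory. Since
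$\sigma$ is nonnegative, this pair has the same trajectory. Also
$H^*(x,v,a)\le l(x,u)$.

Conversely, let $(v,a)$ have finite cost, and put
\[
z(t)=\big(a(t)^{1/2},\,v(t),\,H^*(x(t),v(t),a(t))\big).
\]
Then $z(t)\in\Sigma_H(x(t))$ almost everywhere with respect to $dt\otimes\PP$. The set
$\{(x,z,u):(\sigma,f,l)(x,u)=z\}$ is closed in a Polish space and projects onto the graph
of $\Sigma_H$. By the Jankov--von Neumann theorem \cite[Theorem~18.1]{Ke}, it has a
universally measurable section $\hat u(x,z)$. This section agrees with a Borel map
almost everywhere for the image of $e^{-t}dt\otimes\PP$ under $(x,z)$. Composing that
Borel map with $(x(t),z(t))$ gives a control. By Proposition~\ref{wp} its trajectory is
$x(\cdot)$, and its cost is that of $(v,a)$. Both assertions follow.
\end{proof}

\begin{Rem}
With the modulus $t\log^\gamma(e+1/t)$ in place of the one in (A2), the Osgood integral
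in the proof of Proposition~\ref{wp} diverges exactly when $\gamma\le1/2$. This is why
Lemma~\ref{shift} is needed. We do not claim that $1/2$ is the smallest possible power
in (A2). Nor do we address uniqueness of viscosity solutions of \eqref{hjb} under state
constraints.
\end{Rem}

\section{Optimality of representations}\label{s5}

In this section $\dim X=\infty$ and $B\ne0$. Let $\tau(n)$ be the supremum of $\tr(PBP)$
over the orthogonal projections $P$ of rank $n$. Then $\tau(n)\uparrow\tr B$.

\begin{Th}\label{neg}
\textnormal{(i)} Let $\tr B=\infty$. There is a Hamiltonian satisfying $\hB$ such that,
for each of its representations, each $u\in U$ and each $\delta>0$,
\[
\sup_{|x-y|\le\delta}\|\sigma(x,u)-\sigma(y,u)\|_2\ge1/2 .
\]

\textnormal{(ii)} Let $\omega:[0,\infty)\to[0,\infty)$ be nondecreasing, with
\begin{equation}\label{small}
\liminf_{n\to\infty}\frac{\omega(n^{-1/2})}{\sqrt{\tau(n)/n}}=0 .
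\end{equation}
There is a Hamiltonian satisfying $\hB$ such that, for each of its representations and
each $u\in U$, no estimate $\|\sigma(x,u)-\sigma(y,u)\|_2\le C\omega(|x-y|)$ holds on
any nonempty open set.
\end{Th}

Both Hamiltonians are sums of blocks of the following form. Let $b_1,\dots,b_n$ be
orthonormal vectors with $\langle Bb_i,b_j\rangle=0$ for $i\ne j$. Diagonalizing the
compression of $B$ to a suitable subspace, we can arrange that
$\sum_j|b_j|_B^2\ge\tau(n)/2$. For $\bar x\in X$ and $\delta>0$ consider the cube
\[
D=\Big\{\bar x+\delta\sum_{j=1}^nt_jb_j:\ t_j\in\{0,1\}\Big\}.
\]
Fix $r>0$, an ordering of $D$, and orthonormal vectors $e_d$, $d\in D$. For $y\in X$ put
$\eta(y)=e_d$, where $d$ is the first point of $D$ with $|y-d|_B\le r$. Put $\eta(y)=0$
if there is no such point. Let $\Gamma(x)$ be the set of continuous curves
$\gamma:[0,\infty)\to X$ with $\gamma(0)=x$ and
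$|\gamma(s)-\gamma(s')|_B\le r|s-s'|$. Define\begin{equation}\label{block}
G(x,Q)=r^2\sup_{\gamma\in\Gamma(x)}\int_0^1\sin^2(\pi s)\,
\big\langle Q\eta(\gamma(s)),\eta(\gamma(s))\big\rangle\,ds .
\end{equation}
This function is sublinear and nondecreasing in $Q$, and $|G(x,Q)|\le r^2\|Q\|/2$. It
depends only on the entries $\langle Qe_d,e_d\rangle$ with $|d-x|_B\le2r$.

\begin{Lem}\label{cube}
The function $G$ has the following properties.
\begin{enumerate}
\item[(i)] If \eqref{matrix} holds, then
$G(x,Q)-G(y,Q')\le\frac\alpha2\pi^2|x-y|_B^2$.
\item[(ii)] Assume that $\delta^2\sum_j|b_j|_B^2>16r^2$. Let $\sigma:D\to\LL_2(K,X)$
satisfy
\[
\tfrac12\tr(\sigma(x)\sigma(x)^*Q)\le G(x,Q)
\]
for all $x\in D$ and all $Q$ in the span of the operators $e_d\otimes e_d$. Then
$\|\sigma(x)-\sigma(y)\|_2>r/2$ for some $x,y\in D$ with $|x-y|=\delta$.
\end{enumerate}
\end{Lem}

\begin{proof}
(i) Let $\gamma\in\Gamma(x)$ and $t=|x-y|_B/r$. If $t>0$, let $\gamma'\in\Gamma(y)$ run
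along the segment from $y$ to $x$ in time $t$, and then follow $\gamma$. If $t=0$, let
$\gamma'=\gamma+y-x$. In both cases $\eta(\gamma'(s+t))=\eta(\gamma(s))$.

Put $\varphi(s)=\sin(\pi s)$ on $[0,1]$ and $\varphi=0$ elsewhere. Apply \eqref{matrix}
to the vectors $\varphi(s-t)\eta(\gamma'(s))$ and $\varphi(s)\eta(\gamma'(s))$, and
integrate over $s\ge0$. The integral in \eqref{block} for $(\gamma,Q)$ exceeds the one
for $(\gamma',Q')$ by at most
\[
\alpha\int_\R|\varphi(s-t)-\varphi(s)|^2ds
\le\alpha t^2\int_\R\dot\varphi^2\,ds=\frac\alpha2\pi^2t^2 .
\]
Multiply by $r^2$ and take the supremum over $\gamma$.

(ii) For $x\in D$ put $\nu_x(d)=r^{-2}|\sigma(x)^*e_d|^2$. A curve in $\Gamma(x)$ has
$\eta(\gamma(s))\ne0$ for $s\le1$. Testing with $Q=\pm\sum_de_d\otimes e_d$ therefore
shows that $\nu_x$ is a probability measure on $D$. Testing with $Q=e_d\otimes e_d$
shows that it is carried by $\{d:|d-x|_B\le2r\}$.

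Suppose that the conclusion fails. Since $\sqrt{\nu_x}$ and $\sqrt{\nu_y}$ are unit
vectors, on each edge $\{x,y\}$ of the cube we have
\[
\sum_d|\nu_x(d)-\nu_y(d)|\le\frac2r\|\sigma(x)-\sigma(y)\|_2\le1 .
\]
Hence $\nu_x$ and $\nu_y$ differ by at most $1/2$ on every subset of $D$. For an edge in
the direction $b_j$, this gives
\[
\nu_x\{d:t_j(d)\ne t_j(x)\}+\nu_y\{d:t_j(d)\ne t_j(y)\}\ge\tfrac12 .
\]
Sum over these edges, multiply by $\delta^2|b_j|_B^2$, and sum over $j$. We obtain
\[
\frac{\delta^2}4\sum_j|b_j|_B^2\le2^{-n}\sum_{x\in D}\sum_{d\in D}\nu_x(d)\,|d-x|_B^2
\le4r^2 ,
\]
contrary to the assumption.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{neg}]
In both parts we take
\[
H(x,p,Q)=\sum_{m\ge1}c_m^2\,G_m(x,Q),
\]
where $G_m$ is a block with cube $D_m$ and parameters $n_m,\delta_m,r_m$. The vectors
$e_d$ of all the blocks are distinct members of one orthonormal basis of $X$. We let
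$P_n$ be the projection onto the first $n$ vectors of that basis. For each $m$ we then
have $G_m(x,t(I-P_n))=0$ for large $n$.

Such an $H$ is positively homogeneous in $Q$. Replacing $Q$ by $tQ$ in \eqref{rep} and
letting $t\to\infty$, we see that every representation satisfies
\[
\tfrac12\tr\big(\sigma(x,u)\sigma(x,u)^*Q\big)\le H(x,0,Q).
\]
On the operators $Q$ used in Lemma~\ref{cube}(ii) for the $m$-th block, the right-hand
side equals $c_m^2G_m(x,Q)$. Each block will satisfy the size assumption of that lemma.
So for every $u$ and $m$ there are $x,y\in D_m$ with
\begin{equation}\label{jump}
|x-y|=\delta_m,\qquad\|\sigma(x,u)-\sigma(y,u)\|_2>c_mr_m/2 .
\end{equation}

(i) Take $c_m=r_m=1$ and $\delta_m=1/m$, and choose $n_m$ with $\tau(n_m)>32m^2$.
Translate the cubes so that their mutual distances for $|\cdot|_B$ exceed $4$. At each
$x$, at most one function $G_m(x,\cdot)$ is nonzero. Thus (H1)--(H3) hold. For a pair
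$x,y$ at most two blocks contribute, so (H4) holds with $k=\sqrt2\,\pi$. The assertion
follows from \eqref{jump}.

(ii) Choose closed balls with centers $\bar x_m$ and radii $\varrho_m\in(0,1]$, so that
every nonempty open set contains infinitely many of them. Take $c_m=2^{-m}$. By
\eqref{small}, we can choose $n_m$ so that the numbers
\[
\delta_m=\varrho_m\,n_m^{-1/2},\qquad r_m=\tfrac16\,\delta_m\sqrt{\tau(n_m)}
\]
satisfy $c_mr_m/2\ge m\,\omega(n_m^{-1/2})$. The cube $D_m$ with vertex $\bar x_m$ lies in
the $m$-th ball, and $\delta_m^2\sum_j|b_j|_B^2\ge18r_m^2$. Since $r_m^2\le\|B\|$, the
series defining $H$ converges uniformly for bounded $Q$. Hence (H1)--(H3) hold, and (H4)
holds with $k=\pi$. The pair in \eqref{jump} satisfies
$\|\sigma(x,u)-\sigma(y,u)\|_2>m\,\omega(|x-y|)$, which proves the assertion.
\end{proof}

Theorems~\ref{main} and~\ref{neg} together give the criterion in the title.

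\begin{Cor}\label{crit}
The following statements are equivalent:
\begin{enumerate}
\item[(i)] $\tr B<\infty$;
\item[(ii)] every Hamiltonian satisfying $\hB$ has an epigraphical representation with
modulus $Ct\sqrt{\log(e+1/t)}$ in $x$, uniformly in $u$;
\item[(iii)] every Hamiltonian satisfying $\hB$ has a representation in which
$\sigma(\cdot,u)$ is uniformly continuous on $X$ for at least one $u$.
\end{enumerate}
\end{Cor}

\begin{Cor}\label{local}
\textnormal{(i)} Let $B$ be compact with $\beta_n\asymp n^{-\theta}$, where
$0<\theta<1$. Every Hamiltonian satisfying $\hB$ has an epigraphical representation that
is $\theta$-H\"older on bounded sets. For some such Hamiltonian, no $\sigma(\cdot,u)$ in
any representation is H\"older with a larger exponent on any ball.

\textnormal{(ii)} If $B$ is not compact, the conclusion of
Theorem~\ref{neg}\textnormal{(ii)} holds for every modulus of continuity $\omega$.
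\end{Cor}

\begin{proof}
In (i), the first assertion is (A3). For the second, note that
$\tau(n)/n\ge\beta_n$, so \eqref{small} holds for $\omega(t)=t^\theta/\log(e+1/t)$. In
(ii), the spectral theorem gives $\inf_n\tau(n)/n>0$.
\end{proof}

\begin{Ex}
Let $X=L^2((0,1)^d)$, let $\mathcal A$ be the Dirichlet Laplacian, and let
$B=(-\mathcal A)^{-1}$. Then $|\cdot|_B$ is the $H^{-1}$ norm, \eqref{sde} is a controlled
stochastic heat equation, and $\beta_n\asymp n^{-2/d}$.

For $d=1$, every Hamiltonian satisfying $\hB$ comes from such an equation with a unique
mild solution for each control. For $d\ge2$, some Hamiltonians satisfying $\hB$ have no
uniformly continuous representation. For $d\ge3$, the best H\"older exponent that can be
guaranteed on bounded sets is exactly $2/d$.
\end{Ex}

\end{document}
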